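# The Space Complexity of Deep Transformers with Chain of Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer decoder can think longer by generating more tokens or by applying more layers to each token. In both cases it works on a memory of $P$ hidden states of $W$ bits each, which a deep model overwrites many times. We ask whether this is as powerful as $PW$ bits of ordinary memory, and show that it is not. A uniform causal decoder can be simulated exactly in deterministic space $\widetilde O\big((PW)^{2/3}+W\sqrt P\big)$, with only polylogarithmic dependence on its depth. The bound covers chain of thought, continuous thoughts, padding, looping, and any combination of them. For fixed log-precision transformers it gives $\mathsf{CoT}(t)\subseteq\mathsf{SPACE}(t^{2/3}\log^4(n+t))$, a polynomial improvement on the bound of Merrill and Sabharwal (2024). It follows unconditionally that a model which can discard old tokens needs a polynomially shorter context than one which cannot, even if the latter has subexponential depth. The results come from a general theorem: a memory in which information flows in only one direction can be simulated in polynomially less space for subexponentially many steps.

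## 1 Introduction

Merrill and Sabharwal (2024) showed that the length of a chain of thought is a computational resource. Writing $\mathsf{CoT}(t)$ for the languages that a log-precision transformer recognizes with $t=t(n)$ decoding steps, they proved

$$\mathsf{TIME}(t)\subseteq\mathsf{CoT}(t)\subseteq\mathsf{SPACE}(t+\log n)\cap\widetilde{\mathsf{TIME}}(t^2+n^2).$$

Later work added efficient simulations of random-access machines (Li et al., 2026) and a strict hierarchy in $t$ (Le et al., 2026). The space bound appeared to leave little room. Its authors observed that improving it by more than a logarithmic factor would improve the simulation of time by space due to Hopcroft, Paul, and Valiant (1977).

That simulation has since been improved: Williams (2025) placed multitape time $T$ in space $O(\sqrt{T\log T})$. This does not help with transformers. Decoding $t$ tokens takes about $t^2$ time, so the square root returns us to $t$.

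The difficulty grows for models that also reason by looping their layers (Geiping et al., 2025) or by passing hidden states between steps (Hao et al., 2024). Their running time can be far larger than their memory, and they overwrite every activation at every layer. For such models the natural space bound is the total size of the activations (cf. Zhang, 2026).

In this work, we show that the causal mask alone makes this bound polynomially loose. Let $P=n+t$ be the number of positions and $W$ the number of bits in a hidden state. We distinguish three regimes:

1. **Constant Depth.** A fixed log-precision transformer with $t$ steps can be simulated in space $O(t^{2/3}\log^4(n+t))$.
2. **Deep and Narrow.** If $W\le\sqrt P$, space $(PW)^{2/3}n^{o(1)}$ suffices at any depth $2^{n^{o(1)}}$.
3. **Deep and Wide.** If $W\ge\sqrt P$, space $W\sqrt P\,n^{o(1)}$ suffices at any such depth. This is room for only about $\sqrt P$ of the $P$ hidden states.

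### 1.1 Main Results: Space Needed for Intermediate Decoding

Let $\sigma$ be the space needed to hold an index and compute one bit of one layer from the layer below. For a looped transformer of depth $d$, polynomial width and context length, and logarithmic precision, $\sigma=\mathrm{polylog}(n)+O(\log d)$. Our main result simulates any causal decoder in space

$$O\Big(\big((PW)^{2/3}+W\sqrt P\,\big)\,\sigma^4\Big).\tag{1}$$

We prove (1) for every *pipeline*: a row of $P$ cells of $W$ bits, each repeatedly updated from itself and the cells to its left. Other examples of pipelines are one-way cellular automata (Chang et al., 1988) and synchronous chains of streaming algorithms.

**Limitations of Transformers with CoT.** Chains of thought of length $n^{3/2}/\log^7 n$ recognize only a proper subclass of the context-sensitive languages. Moreover, some language in $\mathsf{SPACE}(n)$ requires $n^{3/2-\varepsilon}$ steps from all uniform decoders of width $n^{o(1)}$ and depth $2^{n^{o(1)}}$. Neither statement needs a complexity assumption.

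**Capabilities of Transformers that Forget.** Transformers that discard old tokens can use their context as reusable memory (Yang et al., 2025; Li and Wang, 2025). Such a transformer recognizes the language above with a linear window, given enough steps. It can also reproduce the answer of any decoder using a window no larger than the input length plus (1), up to a constant factor.

**Techniques.** We use catalytic memory (Buhrman et al., 2014) through the interpolation method of Cook and Mertz (2024). This method evaluates a low-degree polynomial on a value that has been added to an already occupied register. It also underlies Williams's simulation, whose exponent was recently lowered to $2/5$ for one-tape machines (OpenAI, 2026). Both of those bounds grow polynomially with the running time.

Our new building block is a family of **transition polynomials** (Section 3.1), whose degree grows exponentially with the number of blocks crossed but only quasipolynomially with time. Their definition combines the midpoint recursion of Savitch (1970), degree reduction by summing over Boolean values (cf. Shen, 1992), and packing bits into field elements (cf. Goldreich, 2024). We make the packing density depend on the distance between blocks, which keeps the shared registers nearly linear in size.

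## 2 Preliminaries

Space always means deterministic work space. The input $x\in\Sigma^n$ is read-only. Logarithms are base 2.

### 2.1 Transformers

The proof does not depend on the internal form of a layer, so we use a general definition.

**Definition 1** (Decoder). A decoder with width $W(n)$, depth $d(n)$, and $t(n)$ steps has $P=n+t$ positions. It computes hidden states $\mathbf h_i^\ell\in\{0,1\}^W$ as follows:

1. *Embeddings:* $\mathbf h_i^0=\mathsf{embed}(x_i,i)$ for $i\le n$.
2. *Feedback:* $\mathbf h_i^0=\mathsf{feed}(\mathbf h_{i-1}^d,i)$ for $i>n$.
3. *Layers:* $\mathbf h_i^\ell=f_\ell(\mathbf h_1^{\ell-1},\dots,\mathbf h_i^{\ell-1})$ for $1\le\ell\le d$.
4. *Output:* the answer is $\gamma(\mathbf h_P^d)$.

The decoder is *$\sigma$-uniform*, where $\sigma(n)\ge\log(2PWd)$, if a machine using $O(\sigma)$ space computes $t,W,d,\sigma$ from $n$, and computes any output bit of these four functions from $n$, the indices, and read-only access to the arguments. The functions must be defined on all bit strings of the right length.

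For ordinary chain of thought, $\mathsf{feed}$ selects the next token and embeds it. For continuous thoughts it passes on a vector, and for padding it ignores its first argument. Looping means that the $f_\ell$ repeat.

In a transformer, $W$ is the model dimension times the precision. Each output coordinate of a layer is a constant-depth expression in scalar operations, iterated sums, and maxima. It can therefore be computed in polylogarithmic space when the dimensions and $P$ are polynomial, the precision is logarithmic, and the weights are fixed or generated in polylogarithmic space. This holds for softmax and saturated attention, with standard or projected pre-norm.

**Fixed Transformers.** We use $\mathsf{CoT}(t)$ as defined by Merrill and Sabharwal (2024), with $t(n)$ computable in space $O(\log(n+t))$. We need one fact about their model: its next-token function is computable in space $O(\log(n+t))$ from read-only access to the preceding tokens (Merrill and Sabharwal, 2023).

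### 2.2 Models of Computation

**Definition 2** (Pipeline). A pipeline has $P$ cells of $W$ bits and runs for $T$ steps. On input $x$, the cells start at $c_i(0)=0^W$ and follow a rule

$$c_i(\tau+1)=\varphi\big(x,\tau,i,\;c_1(\tau),\dots,c_i(\tau)\big).$$

It is *$\sigma$-uniform*, where $\sigma\ge\log(2nPWT)$, if $P,W,T,\sigma$ and any output bit of $\varphi$ are computable in space $O(\sigma)$, as in Definition 1.

A cell may read all cells to its left, including at addresses that depend on their contents. Every bit may change at every step.

## 3 Upper Bounds for Pipelines

We divide the cells into *blocks* of $s$ bits, where $W$ divides $s$, and divide the blocks into *groups* of $r$ consecutive blocks. Throughout, $\log r$ and $\log s$ are $O(\sigma)$.

We first simulate one group, which holds $rs$ bits, with about $r+s$ bits of private memory. The rest of its memory is borrowed and returned unchanged. All groups can then borrow the same memory.

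### 3.1 Introducing Transition Polynomials

We use three standard tools, proved in Appendix A. Let $\mathbb F$ be the field of integers modulo a prime $p$.

**Lemma 1** (Arithmetization). *Consider a deterministic machine that reads $u\in\{0,1\}^k$ and other fixed data, always halts, and has configurations described by $\kappa$ bits. Some polynomial over $\mathbb F$ of degree at most $2^\kappa$ agrees with its output bit on every Boolean $u$. This polynomial can be evaluated at any $u\in\mathbb F^k$ in space $O(\kappa(\kappa+\log p))$, given read access to $u$ and the fixed data.*

**Lemma 2** (Packing). *Let $\delta\ge1$ and $2^\delta\le p$. There are a linear map $\mathsf{pack}_\delta:\mathbb F^s\to\mathbb F^{\lceil s/\delta\rceil}$ and a polynomial map $\mathsf{unpack}_\delta$ of degree less than $2^\delta$ such that $\mathsf{unpack}_\delta(\mathsf{pack}_\delta(v))=v$ for all $v\in\{0,1\}^s$. Each coordinate of either map can be evaluated in space $O(\log p+\log s)$.*

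**Lemma 3** (Masked evaluation). *Let $Q$ be a polynomial over $\mathbb F$ of degree less than $\Delta$, where $\Delta<p$. For all vectors $y$ and $\rho$,*

$$Q(y)=\sum_{\lambda=1}^{\Delta}w_\lambda\,Q(y+\lambda\rho),\qquad\text{where }\ w_\lambda=\prod_{\nu\in\{1,\dots,\Delta\}\setminus\{\lambda\}}\frac{\nu}{\nu-\lambda}.$$

Now fix an input $x$, a group, and a time $\tau\le T$ at which we want the group's contents. Let $q=\lceil\log T\rceil$. Freeze the group from time $\tau$ onward, and write $z_j(a)\in\{0,1\}^s$ for its $j$-th block at time $a$, where $1\le j\le r$ and $0\le a\le2^q$. Our goal is to compute $z_j(2^q)$. We have

$$z_j(a+1)=g_{a,j}\big(z_1(a),\dots,z_j(a)\big).$$

For $a<\tau$, the function $g_{a,j}$ applies $\varphi$, treating the true contents of earlier groups at time $a$ as fixed data. For $a\ge\tau$, it returns its last argument.

For fixed $m,m'\in\{0,1\}^s$, the test $g_{a,j}(u_1,\dots,u_{j-1},m)=m'$ can be carried out bit by bit in space $O(\sigma)$. Lemma 1 turns this test into a polynomial in $u_1,\dots,u_{j-1}$ of degree at most $D=2^{\Theta(\sigma)}$.

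Composing polynomials for the individual steps would give degree exponential in $T$. We avoid this by treating the state of block $j$ as a Boolean matrix index. Only the blocks to its left are variables.

An *interval of level $e$* is $[a,a+2^e]\subseteq[0,2^q]$, where $2^e$ divides $a$.

**Definition 3** (Transition polynomials). For each interval $I$, block $j$, and $m,m'\in\{0,1\}^s$, we define a polynomial $K_I^j[m,m']$ in variables $u_1,\dots,u_{j-1}\in\mathbb F^s$, by induction on the level. If $I=[a,a+1]$, it is the polynomial of the test above.

Given the polynomials $K_I^j$, define

$$Z_I^j(u_1,\dots,u_j)=\sum_{m,m'\in\{0,1\}^s}\chi_m(u_j)\;K_I^j[m,m'](u)\cdot m'\ \in\mathbb F^s,\tag{2}$$

where $\chi_m(v)=\prod_{k=1}^s\big(m_kv_k+(1-m_k)(1-v_k)\big)$. Also define

$$Y_I^j(u)=\big(\mathsf{pack}_{j-i}(Z_I^i(u))\big)_{i<j},\qquad U^j(y_1,\dots,y_{j-1})=\big(\mathsf{unpack}_{j-i}(y_i)\big)_{i<j}.$$

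If $I$ has first half $I'$ and second half $I''$, set

$$K_I^j[m,m'](u)=\sum_{\mu\in\{0,1\}^s}K_{I'}^j[m,\mu](u)\cdot K_{I''}^j[\mu,m']\Big(U^j\big(Y_{I'}^j(u)\big)\Big).\tag{3}$$

Each polynomial ignores the blocks of $u$ that it does not need.

In (3), a block at distance $\delta$ from block $j$ is packed with $\delta$ bits per field element. Hence the number of coordinates of $Y_I^j$ is at most

$$\sum_{\delta=1}^{r-1}\lceil s/\delta\rceil\le r+s(1+\ln r).\tag{4}$$

Without packing there could be about $rs$ coordinates. The next two lemmas show that this compression preserves the computation and keeps the degree under control.

**Lemma 4** (Correctness). *Let $I=[a,b]$, and let $u_i=z_i(a)$ for all $i$. Suppose block $j$ starts from $m$ at time $a$, while all blocks to its left follow their true trajectories. Then $K_I^j[m,m'](u)$ is $1$ if block $j$ holds $m'$ at time $b$, and $0$ otherwise. Consequently, $Z_I^j(u)=z_j(b)$.*

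*Proof.* The second claim follows from the first, since $\chi_m(z_j(a))=\mathbb 1[m=z_j(a)]$. We prove the first for all $j$ together, by induction on the level.

<u>Base Case.</u> This is Lemma 1.

<u>Inductive Case.</u> Let $a'$ be the midpoint of $I$. By induction, $Z_{I'}^i(u)=z_i(a')$ for each $i<j$. These vectors are Boolean, so Lemma 2 gives $U^j(Y_{I'}^j(u))=(z_i(a'))_{i<j}$. The inductive hypothesis therefore applies to both factors of (3). The first factor selects the unique state $\mu$ reached from $m$ at time $a'$. The second tests whether $\mu$ leads to $m'$ at time $b$. ∎

**Lemma 5** (Degree). *Let $B_e=D(4s)^e$. If $I$ has level $e$ and $i<j$, the total degree of $K_I^j[m,m']$ in the variables $u_i$ is at most $B_e^{\,j-i}$.*

*Proof.* By induction on $e$.

<u>Base Case.</u> The degree is at most $D\le B_0^{\,j-i}$.

<u>Inductive Case.</u> Let $I$ have level $e+1$, and write $B=B_e$ and $\delta=j-i$. The first factor of (3) has degree at most $B^\delta$ in $u_i$.

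For the second factor, consider $Z_{I'}^k$ with $k<j$. By (2), its degree in $u_i$ is $0$ if $k<i$, at most $s$ if $k=i$, and at most $B^{k-i}$ if $k>i$. After packing and unpacking, the $k$-th block of arguments to $K_{I''}^j$ thus has degree at most $2^{j-k}sB^{k-i}$ in $u_i$ for $k\ge i$, and does not involve $u_i$ for $k<i$.

Each monomial of $K_{I''}^j$ has degree at most $B^{j-k}$ in its $k$-th block of arguments. So the degree of (3) in $u_i$ is at most

$$B^\delta+\sum_{k=i}^{j-1}B^{j-k}\cdot2^{j-k}sB^{k-i}=B^\delta\big(1+s(2^{\delta+1}-2)\big)\le s\,2^{\delta+1}B^\delta\le(4sB)^\delta,$$

where the last step uses $\delta\ge1$. ∎

Causality is essential in Lemma 5. The exponents $j-k$ and $k-i$ add up to $j-i$ because every chain of dependencies moves in one direction. Doubling the length of the interval therefore multiplies $B_e$ by $4s$, whereas composing arbitrary maps would square the degree.

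We can now fix the field. Let $\Delta=(2B_q)^r$, and let $p$ be the least prime greater than $\Delta$. Then $2^r<p\le2\Delta$, so Lemma 2 applies to all $\delta<r$, and

$$\log p=O\big(r(\log D+q\log(4s))\big)=O(r\sigma^2).\tag{5}$$

We can find $p$ by trial division in space $O(\log p)$. By Lemmas 2 and 5, for every interval $I$, the polynomial $y\mapsto K_I^j[m,m'](U^j(y))$ has total degree at most

$$\sum_{\delta=1}^{r-1}(2B_q)^\delta<\Delta.\tag{6}$$

### 3.2 Simulating One Group

The *shared memory* consists of registers $R_1,\dots,R_q$, each holding as many field elements as the bound in (4).

**Theorem 1** (Group simulation). *Given a group, a time $\tau\le T$, and an oracle for the true bits of earlier groups at all times, any bit of the group at time $\tau$ can be computed with the shared memory and $O(\sigma s+\sigma^3r)$ private bits. The computation is correct for any initial contents of the shared memory, and restores them. The oracle may also use the shared memory, provided each call restores it.*

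*Proof.* We give a recursive procedure for evaluating transition polynomials. The argument $u$ is too large to store privately, so we pass a *handle* to it. A handle is either the symbol $\mathbf 0$, denoting the zero vector, or a triple $(f,\lambda,k)$, denoting $U^k(\lambda R_f)$. Here $U^k$ reads only as many initial entries of $R_f$ as it needs. By Lemma 2, a coordinate of the denoted vector can be read in space $O(\log p)$, without recursion.

The call $\mathsf{Eval}(I,j,m,m',H)$ should return $K_I^j[m,m'](u)$, where $u$ is denoted by the handle $H$. If $I$ has level $e$, we require that $H$ be $\mathbf 0$ or a triple with $f>e$ and $k\ge j$.

For $e=0$, the procedure runs the evaluator of Lemma 1. It reads $u$ through $H$ and earlier groups through the oracle. For $e\ge1$, it does the following:

1. Set $\mathit{sum}\leftarrow0$.
2. For each $\mu\in\{0,1\}^s$ and each $\lambda\in\{1,\dots,\Delta\}$:
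   - (a) $\alpha\leftarrow\mathsf{Eval}(I',j,m,\mu,H)$.
   - (b) $R_e\leftarrow R_e+\lambda^{-1}Y_{I'}^j(u)$.
   - (c) $\beta\leftarrow\mathsf{Eval}\big(I'',j,\mu,m',(e,\lambda,j)\big)$.
   - (d) $R_e\leftarrow R_e-\lambda^{-1}Y_{I'}^j(u)$.
   - (e) $\mathit{sum}\leftarrow\mathit{sum}+w_\lambda\alpha\beta$.
3. Return $\mathit{sum}$.

Steps (b) and (d) never store $Y_{I'}^j(u)$. For each $i<j$, they compute $Z_{I'}^i(u)$ one coordinate at a time from (2), by calling $\mathsf{Eval}(I',i,\cdot,\cdot,H)$ on every pair of states. Since packing is linear, each coordinate's contribution can be added to $R_e$ immediately.

We show by induction on $e$ that every call returns the stated value and restores all registers, whatever they initially contain.

<u>Base Case: $e=0$.</u> Only the oracle can change the registers, and it restores them before we read $H$ again. The evaluator therefore sees a fixed vector $u$, and Lemma 1 applies.

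<u>Inductive Case: $e\ge1$.</u> All subcalls have level $e-1$ and valid handles, so they are correct and restore the registers. The current call writes only to $R_e$, and $H$ does not refer to $R_e$. Thus $u$ is the same in every subcall that receives $H$, and step (d) undoes step (b).

Let $\rho$ be the initial value of the entries of $R_e$ that we use, and let $y=Y_{I'}^j(u)$. During step (c), those entries of $\lambda R_e$ equal $y+\lambda\rho$. Hence $\beta=Q_\mu(y+\lambda\rho)$, where $Q_\mu=K_{I''}^j[\mu,m']\circ U^j$. By (6) and Lemma 3, the returned value is

$$\sum_\mu K_{I'}^j[m,\mu](u)\sum_\lambda w_\lambda Q_\mu(y+\lambda\rho)=\sum_\mu K_{I'}^j[m,\mu](u)\,Q_\mu(y),$$

which is (3). This completes the induction.

To obtain $z_j(2^q)$, we call $\mathsf{Eval}([0,2^q],j,0^s,m',\mathbf 0)$ for each $m'$ in turn. By Lemma 4, the result is $1$ exactly when $m'=z_j(2^q)$.

Finally, we count private bits. Each call stores a constant number of $s$-bit states, field elements, and indices. The weights $w_\lambda$ are recomputed when needed, using a constant number of field elements. At most $q+1=O(\sigma)$ calls are active, and the one at level $0$ uses a further $O(\sigma(\sigma+\log p))$ bits. By (5), the total is $O(\sigma s+\sigma^3r)$. ∎

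### 3.3 Simulating the Whole Pipeline

**Theorem 2** (Pipeline simulation). *Any bit of a $\sigma$-uniform pipeline, at any time $\tau\le T$, can be computed in space*

$$O\Big(\big((PW)^{2/3}+W\sqrt P\,\big)\,\sigma^4\Big).$$

*Proof.* Let $N=PW$, and set

$$s=W\left\lceil N^{1/3}/W\right\rceil,\qquad r=\left\lceil\sqrt{N/s}\,\right\rceil.$$

Then $N^{1/3}\le s\le\min\{N,\,N^{1/3}+W\}$, and so $r\le2\sqrt{N/s}\le2s$. Since $r^2s\ge N$, we may append cells that are always zero to obtain exactly $r$ groups of $r$ blocks.

Run Theorem 1 on the group containing the desired bit. Answer each oracle query by running Theorem 1 on the earlier group that it concerns. All these runs use the same prime $p$ and the same shared memory, initially zero.

The first group makes no oracle queries. By induction on the group number, every run is correct and restores the shared memory, so it is a valid oracle for later groups.

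Group numbers strictly decrease along a chain of oracle calls. At most $r$ runs are therefore active at once, and their private memories total $O(r(\sigma s+\sigma^3r))$ bits. By (4) and (5), the shared memory has $O(\sigma\cdot(r+s\sigma)\cdot r\sigma^2)$ bits. As $r\le2s$, both quantities are $O(rs\sigma^4)$. Lastly,

$$rs\le2\sqrt{Ns}\le2\big(N^{2/3}+\sqrt{NW}\big)=2\big((PW)^{2/3}+W\sqrt P\big).\qquad∎$$

Some dependence on $T$ is necessary under the Exponential Time Hypothesis (Impagliazzo and Paturi, 2001). A binary counter is a pipeline, since each bit flips when all earlier bits are $1$. One more cell can record whether the counter has ever satisfied a given formula. So $k+1$ one-bit cells decide satisfiability on $k$ variables in $2^k$ steps, using a logspace rule. A space bound of $O(P^{1-\varepsilon}+\log n)$ valid for all $T$ would decide it in time $2^{o(k)}\mathrm{poly}(n)$.

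## 4 Upper Bounds for Transformer Decoders

A single forward pass is a pipeline whose cells are positions and whose time steps are layers. To include generation, we repeat the forward pass on all positions until the generated inputs are correct, as in Jacobi decoding (Song et al., 2021). This multiplies the running time by $t+1$, which affects Theorem 2 only through $\sigma$.

**Theorem 3** (Deep decoders). *The language of any $\sigma$-uniform decoder is decidable in space*

$$O\Big(\big((PW)^{2/3}+W\sqrt P\,\big)\,\sigma^4\Big).$$

*Proof.* We construct a pipeline with $P$ cells of $W$ bits that runs for $t+1$ rounds of $d+1$ steps each. The first step of a round sets cell $i$ to $\mathsf{embed}(x_i,i)$ if $i\le n$, and to $\mathsf{feed}(c_{i-1},i)$ otherwise. The remaining steps apply $f_1,\dots,f_d$. We claim that after round $k$, cell $i$ holds $\mathbf h_i^d$ for every $i\le n+k-1$.

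<u>Base Case: $k=1$.</u> The first $n$ cells are initialized correctly, and their later values do not depend on other cells.

<u>Inductive Case.</u> Suppose the claim holds after round $k$. The first step of round $k+1$ then gives each cell $i\le n+k$ the value $\mathbf h_i^0$. By causality, these cells end the round holding $\mathbf h_i^d$.

After the last round, cell $P$ holds $\mathbf h_P^d$. The pipeline is $O(\sigma)$-uniform, so Theorem 2 computes the bits of this cell within the stated space. We store these $W$ bits and apply $\gamma$. ∎

For a fixed transformer, we can take the cells to be the generated tokens alone. The prompt length then enters only logarithmically.

**Theorem 4.** $\mathsf{CoT}(t)\subseteq\mathsf{SPACE}\big(t^{2/3}\log^4(n+t)\big)$.

*Proof.* Let $f$ be the next-token function. Use $t$ cells, each holding one token in $O(1)$ bits, and read unused codes as some fixed token. Apply the rule

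$$c_i(\tau+1)=f\big(x\,c_1(\tau)\cdots c_{i-1}(\tau)\big).$$

By induction on $i$, cell $i$ holds the $i$-th generated token at every time $\tau\ge i$. So $T=t$ steps suffice. By the fact recalled in Section 2.1, this pipeline is $O(\log(n+t))$-uniform, and Theorem 2 applies. ∎

We now derive separations using the space hierarchy theorem (Stearns et al., 1965). For each integer $k\ge1$, it gives a language $L_k\in\mathsf{SPACE}(n^k)$ that cannot be decided in space $o(n^k)$. Recall also that $\mathsf{SPACE}(n)$ is contained in the class $\mathsf{CSL}$ of context-sensitive languages (Kuroda, 1964).

**Corollary 4.1.** *If $t=O(n^{3/2}/\log^7n)$, then $\mathsf{CoT}(t)\subsetneq\mathsf{SPACE}(n)\subseteq\mathsf{CSL}$.*

*Proof.* Theorem 4 gives space $O(n/\log^{2/3}n)=o(n)$, which excludes $L_1$. ∎

The next corollary allows any depth $2^{n^{o(1)}}$ and any of the forms of feedback in Definition 1.

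**Corollary 4.2.** *Let $S=n^k$ and $\varepsilon>0$. Every $n^{o(1)}$-uniform decoder recognizing $L_k$ satisfies, for infinitely many $n$,*

$$n+t\ \ge\ n^{-\varepsilon}\min\Big\{\frac{S^{3/2}}{W},\ \Big(\frac SW\Big)^2\Big\}.$$

*Proof.* Otherwise, $(PW)^{2/3}\le n^{-2\varepsilon/3}S$ and $W\sqrt P\le n^{-\varepsilon/2}S$ for all large $n$. Theorem 3 would then decide $L_k$ in space $o(S)$. ∎

Storing all activations gives a lower bound of only about $S/W$ positions. Corollary 4.2 squares this for $W\ge\sqrt S$ and multiplies it by $\sqrt S$ otherwise.

We can compare this with models that forget. Li and Wang (2025) prove that, for nondecreasing $S(n)\ge n$, constant bit-size transformers with a sliding window of length $O(S)$ and no limit on decoding steps recognize exactly $\mathsf{SPACE}(S)$. So a window of $O(S)$ tokens suffices for $L_k$, while a narrow decoder that keeps all its tokens needs $S^{3/2-o(1)}$. Their theorem also turns Theorems 3 and 4 into simulations by sliding-window transformers.

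These results update the two barriers noted by Merrill and Sabharwal (2024). Since $\mathsf{TIME}(t)\subseteq\mathsf{CoT}(t)$, lowering the exponent in Theorem 4 below $1/2$ would polynomially improve Williams's simulation. By Theorem 4, so would showing $\mathsf{TIME}(t^{4/3+\varepsilon})\subseteq\mathsf{CoT}(t)$ for polynomial $t$.

## 5 Conclusion

We have shown that a causal transformer cannot use its activations as general-purpose memory. At any depth $2^{n^{o(1)}}$, its $PW$ bits of hidden state can be replaced by about $(PW)^{2/3}+W\sqrt P$ bits of work space. The argument relies only on the direction of information flow, so it applies to any causal architecture whose layers can be evaluated in small space.

There are two caveats. The simulation may take time exponential in its space, so it bounds expressive power and is not a practical inference method. It also assumes deterministic decoding, and does not cover sampling with fresh random bits.

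We do not know whether the exponent $2/3$ can be lowered to $1/2$, or whether the term $W\sqrt P$ is optimal. It would also be interesting to know whether a similar bound holds without the causal mask, where the proof of Lemma 5 fails.

## References

H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman. Computing with a full memory: Catalytic space. *STOC*, 2014.

J. H. Chang, O. H. Ibarra, and A. Vergis. On the power of one-way communication. *JACM*, 1988.

J. Cook and I. Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. *STOC*, 2024.

J. Geiping et al. Scaling up test-time compute with latent reasoning: A recurrent depth approach. arXiv:2502.05171, 2025.

O. Goldreich. On the Cook–Mertz tree evaluation procedure. *ECCC*, 2024.

S. Hao et al. Training large language models to reason in a continuous latent space. arXiv:2412.06769, 2024.

J. Hopcroft, W. Paul, and L. Valiant. On time versus space. *JACM*, 1977.

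R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *JCSS*, 2001.

S.-Y. Kuroda. Classes of languages and linear-bounded automata. *Information and Control*, 1964.

T. Le, A. Pavan, and N. V. Vinodchandran. A tight hierarchy for chain of thought. arXiv:2611.09759, 2026.

Q. Li and Y. Wang. Constant bit-size transformers are Turing complete. arXiv:2506.12027, 2025.

Y. Li, A. Svete, A. Sabharwal, and W. Merrill. Efficiently representing algorithms with chain-of-thought transformers. arXiv:2606.19697, 2026.

W. Merrill and A. Sabharwal. The parallelism tradeoff: Limitations of log-precision transformers. *TACL*, 2023.

W. Merrill and A. Sabharwal. The expressive power of transformers with chain of thought. *ICLR*, 2024.

OpenAI. Simulating one-tape time in two-fifths-power space. Preprint, github.com/openai/math, 2026.

W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *JCSS*, 1970.

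A. Shen. IP = PSPACE: Simplified proof. *JACM*, 1992.

Y. Song, C. Meng, R. Liao, and S. Ermon. Accelerating feedforward computation via parallel nonlinear equation solving. *ICML*, 2021.

R. E. Stearns, J. Hartmanis, and P. M. Lewis. Hierarchies of memory limited computations. *SWCT*, 1965.

R. R. Williams. Simulating time with square-root space. *STOC*, 2025.

C. Yang, N. Srebro, D. McAllester, and Z. Li. PENCIL: Long thoughts with short memory. arXiv:2503.14337, 2025.

H. Zhang. Chain-of-thought and compressed looped transformers: A memory-budget separation. arXiv:2605.30757, 2026.

## A Algebraic Tools

*Proof of Lemma 1.* We may assume that each step reads at most one bit of $u$, and that halting or malformed configurations lead to themselves. Define a matrix $A(u)$ indexed by $\kappa$-bit configurations. If configuration $c$ reads $u_i$ and has successors $c_0$ and $c_1$ on the two possible values, set

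$$A(u)_{c,c'}=(1-u_i)\,\mathbb 1[c'=c_0]+u_i\,\mathbb 1[c'=c_1].$$

If $c$ does not read $u$, its row has a single $1$, at its successor.

On Boolean $u$, this is the transition matrix of the machine, which halts within $2^\kappa$ steps. The required polynomial is the sum of the entries $(A(u)^{2^\kappa})_{c_{\mathrm{start}},c}$ over accepting configurations $c$. Its degree is at most $2^\kappa$.

We evaluate it recursively using

$$(A^{2^{e+1}})_{c,c'}=\sum_{c''}(A^{2^e})_{c,c''}(A^{2^e})_{c'',c'}.$$

The recursion has depth $\kappa$, and each call holds a constant number of configurations and field elements. ∎

*Proof of Lemma 2.* Split $v$ into runs of $\delta$ coordinates, padding the last run with zeros. The map $\mathsf{pack}_\delta$ sends each run $(v_0,\dots,v_{\delta-1})$ to $\sum_k2^kv_k$. To recover coordinate $k$ from a field element $y$, apply

$$\sum_{a=0}^{2^\delta-1}\mathrm{bit}_k(a)\prod_{\substack{0\le b<2^\delta\\ b\ne a}}\frac{y-b}{a-b}.$$

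The integers $0,\dots,2^\delta-1$ are distinct modulo $p$, so this polynomial is well defined. It has degree less than $2^\delta$ and takes the value $\mathrm{bit}_k(a)$ at $y=a$. Both maps are evaluated by loops that hold a constant number of field elements and indices. ∎

*Proof of Lemma 3.* The univariate polynomial $\lambda\mapsto Q(y+\lambda\rho)$ has degree less than $\Delta$, and the points $1,\dots,\Delta$ are distinct modulo $p$. The identity is the Lagrange interpolation formula for its value at $0$. ∎
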